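\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[a4paper,margin=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fix}{\mathrm{Fix}\,}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{On the cost of strong convergence for algorithms with prescribed coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tikhonov regularization terms make the Krasnosel'ski\u{\i}-Mann, forward-backward and Douglas-Rachford algorithms strongly convergent, but destroy the linear rate which they have under an error bound. We show that this loss is shared by all error-tolerant schemes with prescribed real coefficients, whatever their signs and however long their memory. If such a scheme converges strongly in Hilbert space under summable errors, then its distances to the limit fail to be summable already for relaxed projections onto a half-line. Tikhonov terms attain this bound. Under a nondegeneracy condition we exclude linear convergence without any reference to errors. In contrast, negative weights allow an almost linear rate on all strict contractions, and an adaptive Tikhonov parameter restores the linear rate under error bounds.
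\end{abstract}

\section{Introduction}

Many splitting algorithms, among them the forward-backward and the Douglas-Rachford algorithms, look for a fixed point of a nonexpansive map $T$ on a Hilbert space by means of the Krasnosel'ski\u{\i}-Mann iteration
\begin{equation}\tag{$\mathsf{KM}$}\label{KM}
x_{n+1}=x_n+\lambda(T(x_n)-x_n),\qquad \lambda\in(0,1).
\end{equation}
This iteration converges linearly whenever an error bound $\dist(x,\Fix T)\leq\kappa\norm{T(x)-x}$ holds along it, and it does not need to know $\kappa$ \cite{BNP}. In general, however, it converges only weakly \cite{GL}. Similar examples are known for the proximal point algorithm \cite{Guler}, alternating projections \cite{Hundal}, the Douglas-Rachford algorithm \cite{BuiC}, Ces\`aro means \cite{BT} and FISTA \cite{FISTA}. Bo\c{t}, Csetnek and Meier \cite{BCM} obtained strong convergence by adding Tikhonov regularization terms:
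\begin{equation}\tag{$\mathsf{T\textup{-}KM}$}\label{TKM}
x_{n+1}=\beta_nx_n+\lambda(T(\beta_nx_n)-\beta_nx_n),
\end{equation}
where $\beta_n\to1$ and $\sum(1-\beta_n)=\infty$. Dinis and Pinto \cite{DP} gave rates of asymptotic regularity and metastability for this scheme and for the splitting algorithms derived from it. Cheval, Kohlenbach and Leu\c{s}tean \cite{CKL} identified it with a modified Halpern iteration and obtained residuals of order $1/n$.

The regularization has a cost. Even when $T$ is a relaxed projection of $\R$ onto $[1,\infty)$, the iterates of \eqref{TKM} stay at distances of order $1-\beta_n$ from the solution, and these are not summable. It is natural to ask whether a better design, with inertia, extrapolation, moving anchors or inner loops, could be strongly convergent in general and as fast as \eqref{KM} on easy problems (see e.g.\ \cite{ACR} for the effort to combine speed with strong convergence). Halpern \cite{Halpern} showed that the divergent series is necessary for his particular iteration to reach the projection of the anchor. The known lower bounds for whole classes of methods, such as \cite{AS,PR}, concern worst-case complexity and do not distinguish weak from strong convergence.

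In this paper we answer the question for methods whose iterates are arbitrary prescribed linear combinations of the previous residuals. Our main result (Theorem~\ref{t:main}) says that \emph{a strongly convergent method cannot converge as fast as the errors that it tolerates}. If strong convergence survives errors with $\sum w_n\norm{e_n}\leq 1$, then $\sum w_n|x_n-\lim x_k|=\infty$ for every sufficiently under-relaxed projection onto a half-line. For methods which satisfy two polynomial nondegeneracy conditions, strong convergence of the exact iteration alone excludes a linear rate. In Section~\ref{s:opt} we show that the result is sharp in three respects. The bound for summable errors is attained by \eqref{TKM}. The half-line cannot be replaced by a contraction, since there is a strongly convergent method with prescribed coefficients whose error on every strict contraction is at most $\exp(-n^{1-o(1)})$. Finally, the obstruction disappears if $\beta_n$ is chosen adaptively.

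Since the coefficients may have any sign, no monotonicity of the iterates is available. We use linearity instead: we superpose one-dimensional runs along the edges of a polygon which converges only weakly. The polygon follows the Gaussian curve used by Bauschke and Tung \cite{BT}, with additional short edges that absorb the backward moves of the method.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space and $t_+:=\max\{t,0\}$. The following facts about a nonexpansive map $T:H\to H$ can be found in \cite{BC}. The map $M:=\Id-T$ satisfies $\ip{M(x)-M(y)}{x-y}\geq\frac12\norm{M(x)-M(y)}^2$, and so it is monotone. It is also \emph{demiclosed}: if $x_n\rightharpoonup x$ and $M(x_n)\to0$, then $x\in\Fix T$. For $S:=(1-\lambda)\Id+\lambda T$ and $p\in\Fix T$ one has
\begin{equation}\label{e:av}
\norm{S(x)-p}^2\leq\norm{x-p}^2-\lambda(1-\lambda)\norm{T(x)-x}^2.
\end{equation}
We also use the Kirszbraun-Valentine theorem, by which a nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$, and Markov's inequality $\max_{[0,1]}|P'|\leq2n^2\max_{[0,1]}|P|$ for polynomials of degree at most $n$.

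We say that $T$ is a \emph{gradient map} if $T=\Id-\nabla\varphi$, where $\varphi$ is convex, has a $1$-Lipschitz gradient and attains its minimum. Gradient maps are firmly nonexpansive and have fixed points.

\begin{definition}
A \emph{linear method} is an array $h=(h_{n,k})_{0\leq k<n}$ of real numbers. Its \emph{run} for $T$ with errors $(e_n)\subset H$ is the sequence
\begin{equation}\tag{$\mathsf{LM}$}\label{LM}
x_0=0,\qquad x_n=\sum_{k<n}h_{n,k}\,(T(x_k)-x_k+e_k).
\end{equation}
The run is \emph{exact} if $e_n=0$ for all $n$. Given positive numbers $(w_n)$, the method \emph{converges strongly with tolerance $(w_n)$} on a class of maps if, for every $T$ in the class, every run with $\sum w_n\norm{e_n}\leq1$ converges strongly to a point of $\Fix T$.
\end{definition}

These are the fixed-step methods of \cite{DT}, with an infinite horizon. Any scheme which only evaluates $T$ and forms linear combinations with prescribed coefficients takes the form \eqref{LM} once its starting points and anchors are set to $0$. Here $(x_n)$ lists \emph{all} the points at which $T$ is evaluated. Thus \eqref{KM} has $h_{n,k}=\lambda$, and the points $\beta_nx_n$ of \eqref{TKM} correspond to $h_{n,k}=\lambda\beta_{k+1}\cdots\beta_n$. Inertial and extragradient schemes are included, and so is the fast iteration of \cite{BN}, with or without Tikhonov terms.

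For $\mu\in(0,1]$, the \emph{test map} $T_\mu:\R\to\R$ is the relaxed projection
\[
T_\mu(s):=s+\mu(1-s)_+ .
\]
It is a gradient map with $\Fix T_\mu=[1,\infty)$, and it satisfies the error bound with $\kappa=1/\mu$. We write $(s^\mu_n)$ for the exact run of a given method for $T_\mu$, and $s^\mu_\infty$ for its limit. For \eqref{KM} one has $1-s^\mu_n=(1-\lambda\mu)^n$.

In the exact case, the next lemma is essentially due to Chidume and Chidume \cite{CC} and to Suzuki \cite{Suzuki}. We include a short proof.

\begin{lemma}\label{l:suzuki}
Let $T$ be nonexpansive with $\Fix T\neq\emptyset$, and let $\lambda\in(0,1)$. Let $(\beta_n)\subset(0,1]$ satisfy $\beta_n\to1$ and $\sum(1-\beta_n)=\infty$. Then \eqref{TKM} converges strongly to $p:=\proj_{\Fix T}(0)$, also when the values of $T$ carry summable errors.
\end{lemma}

\begin{proof}
Consider first the exact iteration, and put $y_n:=\beta_nx_n$. All the $x_n$ and $y_n$ lie in the closed ball $B$ with centre $p$ and radius $\max\{\norm{x_0-p},\norm p\}$. Let $\varepsilon>0$. We have $\ip p{p-z}\leq0$ for $z\in\Fix T$. Hence, by weak compactness and demiclosedness, there is $C$ such that $2\ip p{p-y}\leq\varepsilon+C\norm{T(y)-y}^2$ for all $y\in B$. Moreover,
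\[
\norm{y_n-p}^2\leq\beta_n\norm{x_n-p}^2+2(1-\beta_n)\ip p{p-y_n}.
\]
As soon as $(1-\beta_n)C\leq\lambda(1-\lambda)$, inequality \eqref{e:av} gives $\norm{x_{n+1}-p}^2\leq\beta_n\norm{x_n-p}^2+(1-\beta_n)\varepsilon$. So $\limsup\norm{x_n-p}^2\leq\varepsilon$. In the presence of errors, the sequence stays within $\sum_{k\geq m}\norm{e_k}$ of the exact sequence which agrees with it at time $m$, and $m$ is arbitrary.
\end{proof}

The following sequence is obtained by sampling the Gaussian curve, as in \cite{BT}.

\begin{lemma}\label{l:gauss}
There are unit vectors $(z_m)_{m\geq1}$ in $L^2(\R)$ with $z_m\rightharpoonup0$ such that $d_m:=z_{m+1}-z_m$ satisfies $\norm{d_m}\leq2/m$, $\ip{z_{m+1}}{d_m}=\frac12\norm{d_m}^2$ and $\ip{z_k}{d_m}\geq0$ for all $k>m$.
\end{lemma}

\begin{proof}
Let $t_m:=\sum_{1\leq k<m}1/k$ and $z_m(s):=(4/\pi)^{1/4}e^{-2(s-t_m)^2}$. Then $\ip{z_k}{z_m}=e^{-(t_k-t_m)^2}$ and $t_m\to\infty$, from which all the assertions follow.
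\end{proof}

\section{Quantitative results}\label{s:main}

In this section $H$ is separable and infinite-dimensional, and $h$ is a linear method. We first state the nondegeneracy conditions, which are needed only for the error-free part of the main theorem. Define polynomials $P_n$, of degree at most $n$, by
\[
P_n(t):=1-t\sum_{k<n}h_{n,k}P_k(t).
\]
The exact run for the affine map $s\mapsto s+t(1-s)$ is then $1-P_n(t)$. For a constant $a\geq1$, consider the conditions
\begin{enumerate}[($C_1$)]
\item $\max_{t\in[0,1]}|tP_n(t)|\leq a\,n^{-1/a}$ for all $n\geq1$;
\item $\max_{t\in[0,1]}|P_n(t)-P_k(t)|\geq1/(a\,n^a)$ for all $0\leq k<n$.
\end{enumerate}
The first asks for some polynomial rate of asymptotic regularity on scalar affine problems. The second asks that these problems tell distinct iterates apart with polynomial precision.

\begin{example}
We have $-P_n'(0)=\sum_kh_{n,k}$. So, by Markov's inequality, $(C_2)$ holds for some $a$ whenever these row sums increase by at least an inverse polynomial at each step. For \eqref{KM}, $P_n(t)=(1-\lambda t)^n$. For \eqref{TKM} with $\beta_n=n/(n+1)$ for $n\geq 1$, $P_n(t)=\frac1{n+1}\sum_{i\leq n}(1-\lambda t)^i$. Both conditions hold in both cases.
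\end{example}

\begin{lemma}\label{l:bound}
Assume that the exact run converges weakly to a fixed point for every gradient map on $H$. Then $s^\mu_\infty$ exists and $s^\mu_\infty\geq1$ for all $\mu$, and $K:=\sup_{\mu,n}|s^\mu_n|$ is finite.
\end{lemma}

\begin{proof}
Let $(b_j)$ be orthonormal. For the first assertion take $\varphi(x)=\frac\mu2(1-\ip x{b_1})_+^2$. If $K=\infty$, choose $\mu_j,n_j$ with $|s^{\mu_j}_{n_j}|\geq4^j$, and take $\varphi(x)=\sum_j\frac{\mu_j}2(2^{-j}-\ip x{b_j})_+^2$. This function vanishes at $\sum_j2^{-j}b_j$ and defines a gradient map. Its exact run $\sum_j2^{-j}s_n^{\mu_j}b_j$ is unbounded, a contradiction.
\end{proof}

The next lemma provides the polygon. Part $(ii)$ says that, after an edge has been traversed, the polygon almost never falls back behind the endpoint of that edge, even if the current edge is stretched by any factor in $[-K,K]$. It is essential that the allowed defect $\eta_i$ may be chosen after the edge $v_i$.

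\begin{lemma}\label{l:polygon}
Let $K\geq1$. There are $p\in H$ and a rule which chooses nonzero vectors $v_1,v_2,\ldots$, with $v_i$ depending on positive numbers $\eta_1,\dots,\eta_{i-1}$, such that for every choice of $(\eta_i)$ the sums $V_i:=v_1+\dots+v_i$ (with $V_0:=0$) satisfy
\begin{enumerate}[$(i)$]
\item $\ip{p-V_i}{v_i}\geq0$ for all $i\geq1$;
\item $\ip{V_{l-1}-V_i}{v_i}-K|\ip{v_l}{v_i}|\geq-\frac12\eta_i\norm{v_i}^2$ for all $l>i\geq1$;
\item $v_i\to0$, $V_i\rightharpoonup p$ and $\norm{V_i-p}\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H$ as an orthogonal sum of infinite-dimensional subspaces $H_0,H_1,\ldots$, and place the vectors $z_m,d_m$ of Lemma~\ref{l:gauss} in $H_0$. For $m\geq1$ put $\delta_m:=2/m$ and fix a unit vector $b_m\in H_m$. Let
\[
p:=-z_1+(K+2)\sum_{m\geq1}\delta_mb_m .
\]
The edges are chosen in consecutive blocks. Block $m$ begins with the \emph{long edge} $v_i:=d_m+\delta_mb_m$. Once $\eta_i$ is given, choose an integer $R\geq2K(K+1)/\eta_i$ and orthonormal vectors $b_{m,1},\dots,b_{m,R}\in H_m$ with sum $\sqrt R\,b_m$. The block is completed by the \emph{short edges}
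\[
v_{i+r}:=\frac{(K+1)\delta_m}{\sqrt R}\,b_{m,r}\qquad(1\leq r\leq R),
\]
whose sum is $(K+1)\delta_mb_m$. If $i$ belongs to block $m$, then $\norm{V_i-p-z_{m+1}}^2\leq(K+2)^2\sum_{k\geq m}\delta_k^2$ and $\norm{v_i}\leq(K+1)\delta_m$. This gives Part $(iii)$.

A short edge $v_i$ is orthogonal to all later edges and to $p-V_i$, so $(i)$ and $(ii)$ hold for it. Now let $v_i$ be the long edge of block $m$. Then
\[
\ip{p-V_i}{v_i}=-\ip{z_{m+1}}{d_m}+(K+1)\delta_m^2\geq0 .
\]
If $l>i$ lies in the same block, then $\ip{V_{l-1}-V_i}{v_i}\geq0$ and $K|\ip{v_l}{v_i}|=K(K+1)\delta_m^2/R\leq\frac12\eta_i\norm{v_i}^2$. If $l$ lies in a later block, then $|\ip{v_l}{v_i}|\leq\delta_m^2$ and, for some $k>m$,
\[
\ip{V_{l-1}-V_i}{v_i}=\ip{z_k-z_{m+1}}{d_m}+(K+1)\delta_m^2\geq K\delta_m^2 .
\]
This proves Part $(ii)$.
\end{proof}

We now show that fast convergence on the test maps forces a method to follow the polygon.

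\begin{lemma}\label{l:superposition}
Under the assumption of Lemma~\ref{l:bound}, let $(w_n)$ be positive numbers such that
\[
\mathcal M:=\Big\{\mu\in(0,1]:\sum_nw_n|s_n^\mu-s_\infty^\mu|<\infty\Big\}
\]
contains arbitrarily small numbers. Then for every $\varepsilon>0$ there are a gradient map $T$, a point $p\in\Fix T$ and errors with $\sum w_n\norm{e_n}\leq\varepsilon$ whose run satisfies $x_n\rightharpoonup p$ and $\norm{x_n-p}\to1$.
\end{lemma}

\begin{proof}
Let $K$ be as in Lemma~\ref{l:bound}. For $\mu\in\mathcal M$ put $\theta:=1/s^\mu_\infty\in(0,1]$ and $\sigma_n:=\theta s^\mu_n$. Then
\begin{equation}\label{e:sigma}
\sigma_n=\sum_{k<n}h_{n,k}\,\mu(\theta-\sigma_k)_+,\qquad|\sigma_n|\leq K,\qquad\sigma_n\to1,\qquad\sum_nw_n|1-\sigma_n|<\infty .
\end{equation}
In particular $|\sigma_n|\leq\mu(1+K)\sum_k|h_{n,k}|$, which for fixed $n$ tends to $0$ with $\mu$. We write $\theta_i$ and $\sigma^i_n$ when $\mu=\mu_i$.

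\emph{Choice of the parameters.} Put $N_0:=0$ and $\varepsilon_i:=2^{-i}\varepsilon/3$. Suppose that $v_j,\mu_j,N_j,\eta_j$ have been chosen for $1\leq j<i$. Lemma~\ref{l:polygon} supplies $v_i$. Define $\tau_i>0$ and $A^i_n$ by
\[
\tau_i\norm{v_i}=2^{-i}\min\{1,\eta_1\norm{v_1},\dots,\eta_{i-1}\norm{v_{i-1}}\},\qquad
A^i_n:=\sum_{j<i}(\sigma^j_n-1)\frac{\ip{v_j}{v_i}}{\norm{v_i}^2}.
\]
By \eqref{e:sigma}, $\sum_nw_n|A^i_n|<\infty$. We can therefore choose first a small $\mu_i\in\mathcal M$ with $\mu_i\leq2^{-i}$, then a large $N_i>N_{i-1}$, and finally a small $\eta_i>0$, such that
\begin{align}
|\sigma^i_n|&\leq\tau_i\ \ (n\leq N_{i-1}),&\mu_i\norm{v_i}\sum_nw_n|A^i_n|&\leq\varepsilon_i,\label{e:c1}\\
|1-\sigma^i_n|&\leq\tau_i\ \ (n>N_i),&\norm{v_i}\sum_{n>N_i}w_n|1-\sigma^i_n|&\leq\varepsilon_i,\label{e:c2}\\
&&2\eta_i\norm{v_i}\sum_{n\leq N_i}w_n&\leq\varepsilon_i.\label{e:c3}
\end{align}
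This completes the recursion. Observe that
\begin{equation}\label{e:tau}
\sum_{j>i}\tau_j\norm{v_j}\leq\tfrac12\eta_i\norm{v_i}.
\end{equation}

\emph{The map and the run.} Let $\xi_i(x):=\ip{x-V_{i-1}}{v_i}/\norm{v_i}^2$, and consider the half-spaces $D_i:=\{x:\xi_i(x)\geq\theta_i-\eta_i\}$. By Lemma~\ref{l:polygon}$(i)$ we have $\xi_i(p)\geq1$, so $p$ lies in all of them. Since $\sum\mu_i\leq1$, the function $\varphi:=\sum_i\frac{\mu_i}2\dist(\cdot,D_i)^2$ defines a gradient map $T$ with $T(p)=p$, namely
\[
T(x)-x=\sum_i\mu_i\,(\theta_i-\eta_i-\xi_i(x))_+\,v_i .
\]
Define
\[
x_n:=\sum_i\sigma^i_nv_i,\qquad g_n:=\sum_i\mu_i(\theta_i-\sigma^i_n)_+\,v_i,\qquad e_n:=g_n-(T(x_n)-x_n).
\]
Both series converge absolutely, the first by \eqref{e:c1} and the second because $(v_i)$ is bounded. By \eqref{e:sigma} we have $x_n=\sum_{k<n}h_{n,k}g_k$. Hence $(x_n)$ is the run for $T$ with errors $(e_n)$.

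If $N_{l-1}<n\leq N_l$, then \eqref{e:c1} and \eqref{e:c2} give
\begin{equation}\label{e:window}
|1-\sigma^j_n|\leq\tau_j\ \ (j<l),\qquad|\sigma^l_n|\leq K,\qquad|\sigma^j_n|\leq\tau_j\ \ (j>l).
\end{equation}
So $\norm{x_n-V_{l-1}}\leq\sum_{j<l}|1-\sigma^j_n|\norm{v_j}+K\norm{v_l}+2^{-l}$. The $j$-th term of the sum is at most $2^{-j}$ and tends to $0$ as $n\to\infty$. By dominated convergence and Lemma~\ref{l:polygon}$(iii)$, we obtain $x_n\rightharpoonup p$ and $\norm{x_n-p}\to1$.

\emph{The errors.} We have
\[
\xi_i(x_n)=\sigma^i_n+A^i_n+B^i_n,\qquad\text{where }B^i_n:=\sum_{j>i}\sigma^j_n\frac{\ip{v_j}{v_i}}{\norm{v_i}^2}.
\]
If $n\leq N_i$, then $|B^i_n|\leq\eta_i/2$ by \eqref{e:c1} and \eqref{e:tau}. If $N_{l-1}<n\leq N_l$ with $l>i$, then \eqref{e:window}, \eqref{e:tau} and Lemma~\ref{l:polygon}$(ii)$ give
\[
B^i_n\geq\frac{\ip{V_{l-1}-V_i}{v_i}-K|\ip{v_l}{v_i}|}{\norm{v_i}^2}-\frac{\eta_i}2\geq-\eta_i .
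\]
Thus $B^i_n+\eta_i\geq0$ for all $n$, and so
\[
\big|(\theta_i-\sigma^i_n)_+-(\theta_i-\eta_i-\xi_i(x_n))_+\big|\leq|A^i_n|+\min\{B^i_n+\eta_i,\ (\theta_i-\sigma^i_n)_+\}.
\]
The minimum is at most $2\eta_i$ for $n\leq N_i$, and it is always at most $|1-\sigma^i_n|$. We multiply by $w_n\mu_i\norm{v_i}$ and sum over $n$ and $i$. By \eqref{e:c1}--\eqref{e:c3} we conclude that $\sum_nw_n\norm{e_n}\leq\sum_i3\varepsilon_i=\varepsilon$.
\end{proof}

For a nondegenerate method, small errors can be hidden in the map. The use of the extension theorem to interpolate iterates is standard in performance estimation \cite{RTBG}.

\begin{lemma}\label{l:hide}
Assume $(C_1)$ and $(C_2)$. There is $c>0$, depending only on $a$, with the following property. Let $(x_n)$ be a bounded run for a nonexpansive map $T$ with a fixed point $p$, with errors $\norm{e_n}\leq(n+2)^{-c}$. Then $(x_n)$ is the first component of the exact run for a nonexpansive map on $H\oplus L^2[0,1]$ which has a fixed point.
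\end{lemma}

\begin{proof}
On $L^2[0,1]$ consider $U(y)(t):=y(t)+t(1-y(t))$, which fixes the constant function $\mathbf 1$. Its exact run is $y_n=\mathbf 1-P_n$, with residuals $r_n:=U(y_n)-y_n=tP_n$. We add an index $\infty$ by setting $x_\infty:=p$, $e_\infty:=0$, $y_\infty:=\mathbf 1$ and $r_\infty:=0$. Since $(1-t)^2+t^2\leq1$ on $[0,1]$,
\begin{equation}\label{e:slack}
\norm{U(y_k)-U(y_l)}^2\leq\norm{y_k-y_l}^2-\norm{r_k-r_l}^2\qquad(k<l\leq\infty).
\end{equation}

Let $P$ be a polynomial of degree at most $n$, where $n\geq1$, and let $m:=\max_{[0,1]}|P|$. By Markov's inequality, $|P|\geq m/2$ on a subinterval of $[0,1]$ of length $1/(4n^2)$. Hence $\norm{tP}\geq m/(28n^3)$. Using $P_k(0)=1$ and $(C_2)$ we get, for $k<l<\infty$,
\[
\norm{r_k}\geq\frac1{28(k+1)^3},\qquad\norm{r_k-r_l}\geq\frac1{28a\,l^{a+3}}.
\]
If $l\geq(56a(k+1)^3)^a$, then $(C_1)$ and the first bound give $\norm{r_k-r_l}\geq1/(56(k+1)^3)$. For smaller $l$ we use the second bound. So there is $c=c(a)$ such that $\norm{r_k-r_l}^2\geq(k+2)^{-c}$ whenever $k<l\leq\infty$.

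With this $c$ we have $\norm{e_k-e_l}\leq2\min\{1,\norm{r_k-r_l}^2\}$. Let $\Delta$ be the diameter of $\{x_n:n\leq\infty\}$ and $\rho:=\sqrt{4\Delta+4}$. Then
\[
\norm{T(x_k)+e_k-T(x_l)-e_l}^2\leq\norm{x_k-x_l}^2+(2\Delta+2)\norm{e_k-e_l}\leq\norm{x_k-x_l}^2+\rho^2\norm{r_k-r_l}^2 .
\]
Together with \eqref{e:slack}, this shows that the assignment
\[
(x_n,\rho y_n)\mapsto(T(x_n)+e_n,\rho U(y_n))\qquad(n\leq\infty)
\]
is well defined and nonexpansive. Any nonexpansive extension to the whole space fixes $(p,\rho\mathbf 1)$ and, by induction on $n$, has the exact run $(x_n,\rho y_n)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $h$ be a linear method, and assume one of the following.
\begin{enumerate}[$(i)$]
\item The method converges strongly with tolerance $(w_n)$ on the gradient maps of $H$.
\item The conditions $(C_1)$ and $(C_2)$ hold, and the exact run converges strongly to a fixed point for every nonexpansive $T:H\to H$ with $\Fix T\neq\emptyset$. In this case put $w_n:=(n+2)^c$, with $c$ as in Lemma~\ref{l:hide}.
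\end{enumerate}
Then there is $\mu_0>0$ such that
\[
\sum_{n}w_n\,|s^\mu_n-s^\mu_\infty|=\infty\qquad\text{for all }\mu\in(0,\mu_0].
\]
\end{theorem}

\begin{proof}
In both cases Lemma~\ref{l:bound} applies. If the conclusion fails, Lemma~\ref{l:superposition} gives a bounded run for a gradient map, with $\sum w_n\norm{e_n}\leq1$, which does not converge strongly. This contradicts $(i)$. In case $(ii)$ we have $\norm{e_n}\leq(n+2)^{-c}$, so Lemma~\ref{l:hide} turns this run into an exact one which does not converge strongly. This is a contradiction, because $H\oplus L^2[0,1]$ is linearly isometric to $H$.
\end{proof}

\begin{corollary}\label{c:linear}
Assume $(ii)$, or assume $(i)$ with $\limsup w_n^{1/n}\leq1$. Then the method does not converge linearly on $T_\mu$ for any sufficiently small $\mu$. If it converges strongly under summable errors, its error on these maps is not $O(n^{-1-\varepsilon})$ for any $\varepsilon>0$. If it has the tolerance $w_n=n+1$, which is usual for accelerated gradient methods, its error is not $O(n^{-2-\varepsilon})$.
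\end{corollary}

\begin{proof}
Each of these rates would make the series in Theorem~\ref{t:main} converge.
\end{proof}

The restriction to small $\mu$ is necessary. For instance, one may compute $T(0)$ and then use \eqref{TKM} with the origin moved to that point. This method solves the problem $T_1$ in one step.

\begin{corollary}
Consider an algorithm for minimizing $f+g$, where $f$ is proper, convex and lower semicontinuous and $g$ is convex with a $1$-Lipschitz gradient. Suppose that it only evaluates $\nabla g$ and proximal maps of $f$, and forms linear combinations, in a prescribed order and with prescribed parameters. Suppose also that, whenever a minimizer exists, the points at which $\nabla g$ is evaluated converge strongly to one, even under summable errors in the gradients. Then for $f=0$, $g(s)=\frac\mu2(1-s)_+^2$, starting points $0$ and all small $\mu$, the distances of these points to their limit are not summable.
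\end{corollary}

\begin{proof}
For $f=0$ all the proximal maps are the identity. So the algorithm is a linear method for $T=\Id-\nabla g$, and Theorem~\ref{t:main}$(i)$ applies with $w_n=1$.
\end{proof}

The same reduction applies to schemes of Douglas-Rachford type with a fixed resolvent parameter. One takes one of the two operators to be zero, and uses that every gradient map is a resolvent.

\begin{remark}\label{r:convex}
Suppose that the weights are convex, i.e.\ $x_n=\sum_{k<n}\pi_{n,k}(T(x_k)+e_k)$ with $\pi_{n,k}\geq0$ and $\sum_k\pi_{n,k}\leq1$. By induction, every run is within $\sum\norm{e_k}$ of the exact one. Lemma~\ref{l:superposition} with $\varepsilon=1/4$ then shows that strong convergence of the exact runs for gradient maps already gives the conclusion of Theorem~\ref{t:main} with $w_n=1$. Moreover $s^\mu_n\leq1$, so the same slow sequence is the run for the strict contraction $s\mapsto s+\mu(1-s)$. We will see that this last feature is special to convex weights.
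\end{remark}

\section{Optimality results}\label{s:opt}

From now on $H$ is arbitrary. We first observe that, for summable errors, Tikhonov regularization attains the bound of Theorem~\ref{t:main}.

\begin{example}
Let $(\alpha_n)\subset(0,1)$ be any null sequence with $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. By Lemma~\ref{l:suzuki}, the scheme \eqref{TKM} with $\beta_n=1-\alpha_n$ converges strongly with tolerance $w_n=1$. On the test maps it satisfies
\[
1-s^\mu_{n+1}=\alpha_{n+1}+\beta_{n+1}(1-\lambda\mu)(1-s^\mu_n).
\]
Dividing by $\alpha_{n+1}$ we get $1-s^\mu_n\sim\alpha_n/(\lambda\mu)$. So every such non-summable rate is achieved.
\end{example}

Next we show that the half-line in Theorem~\ref{t:main} cannot be replaced by a strict contraction. By Remark~\ref{r:convex} this requires weights which are not convex. The idea is to probe $T$ on both sides of the current point, and to let the anchor move only in directions in which $\Fix T$ is thin. Such moves hardly change the projection of the anchor.

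Put $M:=\Id-T$. The method works in rounds $j=3,4,\ldots$, starting from $y_3=u_3=0$. In round $j$ let
\[
\delta=\delta_j:=2^{-j},\qquad c=c_j:=2^{j^2},\qquad L=L_j:=c\delta^3.
\]
For $(a,v)\in H\times H$ write $b:=(1+\delta)a-\delta v$, and define
\[
\mathbf T_j(a,v):=\Big(a-\tfrac14M(a)-\tfrac{1+\delta}4M(b),\ v+\tfrac\delta4M(b)\Big),\qquad
\Phi_j:=\frac{(u_j,u_j)+4c\,\mathbf T_j}{1+4c}.
\]
Apply $\Phi_j$ a total of $8cj$ times to $(y_j,u_j)$. Let $(\tilde a,\tilde v)$ be the result, put $\tilde b:=(1+\delta)\tilde a-\delta\tilde v$, and set
\begin{equation}\label{e:round}
y_{j+1}:=T^L(\tilde a),\qquad u_{j+1}:=\frac{(1+\delta)T^L(\tilde a)-T^L(\tilde b)}\delta .
\end{equation}
Let $(x_n)$ list all the points at which $T$ is evaluated. This defines a linear method.

\begin{theorem}\label{t:contraction}
This method converges strongly with tolerance $w_n=n+1$ on all nonexpansive maps with a fixed point. If $T$ is a strict contraction with fixed point $z$, then for every $\gamma<1$ the exact run satisfies $\norm{x_n-z}\leq\exp(-n^\gamma)$ for all large $n$.
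\end{theorem}

\begin{proof}
We have $\mathbf T_j=\Id-\frac14W^*(M\times M)W$, where $W(a,v):=(a,b)$ and $\norm W^2\leq4$. By the inequality for $M$ recalled in the preliminaries, $\mathbf T_j$ is nonexpansive. So $\Phi_j$ is a contraction, and its $8cj$-th power has Lipschitz constant at most $\delta^2$. Let $(a_j,v_j)$ be its fixed point, and put $b_j:=(1+\delta)a_j-\delta v_j$ and $d_j:=u_j-v_j$. Omitting the index $j$, the fixed point equation reads
\begin{equation}\label{e:fp}
c\delta M(b)=-d,\qquad c\delta M(a)=d+\delta(u-a+d).
\end{equation}

\emph{Estimates for one round.} Fix $z\in\Fix T$. Let $r_j:=\norm{u_j-z}$ and $R_j:=\max\{r_j,\frac12\norm{y_j-z}\}$. In this step $C$ denotes absolute constants. Since $\mathbf T_j$ fixes $(z,z)$, we have $\norm{(a,v)-(z,z)}\leq\sqrt2\,r$. Hence $\norm d\leq Cr$ and $\norm{a-b}\leq C\delta r$. By \eqref{e:fp}, both $\norm{M(a)}$ and $\norm{M(b)}$ are at most $Cr/(c\delta)$. It follows that $\norm{T^k(a)-a}$ and $\norm{T^k(b)-b}$ are at most $C\delta^2r$ for $k\leq L$.

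Let $E_j$ be the sum of the norms of the errors made in round $j$. Since $\Phi_j$ and $T$ are nonexpansive, \eqref{e:round} gives
\begin{equation}\label{e:next}
\norm{y_{j+1}-a_j}\leq C(\delta_j^2R_j+E_j),\qquad\norm{u_{j+1}-v_j}\leq C(\delta_jR_j+E_j/\delta_j).
\end{equation}
The indices $n$ of round $j$ satisfy $n+1\geq2^{j-3}$, so $\sum_jE_j/\delta_j<\infty$.

Let $x\in H$. By \eqref{e:fp}, the monotonicity of $M$ at the pairs $(a,x)$ and $(b,x)$ yields
\[
\ip d{a-x}\geq-\delta\,(Cr+c\norm{M(x)})\norm{a-x},\qquad\ip d{b-x}\leq c\delta\norm{M(x)}\norm{b-x}.
\]
Since $\norm{a-b}\leq C\delta r$, these inequalities combine to the two-sided bound
\begin{equation}\label{e:thin}
|\ip{d_j}{a_j-x}|\leq C\delta_j\,(r_j+c_j\norm{M(x)})\,(r_j+\norm{x-z}).
\end{equation}
As $a-b=\delta(v-a)$, monotonicity at the pair $(a,b)$ gives $\ip d{v-a}\geq-C\delta r^2$. Together with \eqref{e:thin} for $x=z$, this shows that $\ip d{v-z}\geq-C\delta r^2$. Therefore
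\begin{equation}\label{e:fejer}
\norm{v_j-z}^2+\norm{d_j}^2\leq(1+C\delta_j)r_j^2 .
\end{equation}

\emph{Strong convergence.} By \eqref{e:next} and \eqref{e:fejer} we have $R_{j+1}\leq(1+C\delta_j)R_j+CE_j/\delta_j$, so $(R_j)$ is bounded. From here on $C$ may depend on the run. Write $u_{j+1}=u_j-d_j+\zeta_j$. By \eqref{e:next}, $\sum\norm{\zeta_j}<\infty$. Then \eqref{e:fejer} gives $r_{j+1}^2\leq r_j^2-\norm{d_j}^2+C(\delta_j+\norm{\zeta_j})$, and so $d_j\to0$.

Let $p_m:=\proj_{\Fix T}(u_m)$, which is a bounded sequence. For $l>j$ we have $c_j\norm{M(a_l)}\leq Cc_j/(c_l\delta_l)\leq C$. Hence \eqref{e:thin}, applied to $x=a_l$ and to $x=p_m$, gives $|\ip{d_j}{a_l-p_m}|\leq C\delta_j$. Furthermore, by \eqref{e:fp},
\[
\ip{u_l-a_l}{a_l-p_m}+\ip{d_l}{v_l-p_m}=c_l\ip{M(a_l)}{a_l-p_m}+c_l\ip{M(b_l)}{b_l-p_m}\geq0 .
\]
It follows that, for $l>m$,
\begin{align*}
\norm{a_l-p_m}^2&\leq\ip{u_l-p_m}{a_l-p_m}+C\norm{d_l}\\
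&\leq\ip{u_m-p_m}{a_l-p_m}+C\norm{d_l}+C\sum_{j\geq m}(\delta_j+\norm{\zeta_j}).
\end{align*}
Since $M(a_l)\to0$, the weak cluster points of $(a_l)$ are fixed points, and so $\limsup_l\ip{u_m-p_m}{a_l-p_m}\leq0$. As $m$ is arbitrary, $(a_l)$ is a Cauchy sequence. Its limit $a_\infty$ is a fixed point, and also $b_j\to a_\infty$ and $y_j\to a_\infty$.

The pairs to which $\Phi_j$ is applied stay within $\norm{y_j-a_j}+\norm{d_j}+CE_j$ of $(a_j,v_j)$, and this bound tends to $0$. The points evaluated in \eqref{e:round} stay within $C(\delta_j^2+E_j)$ of $a_j$ or of $b_j$. Hence $x_n\to a_\infty$.

\emph{Contractions.} Let $T$ have Lipschitz constant $q<1$, and let the run be exact. By \eqref{e:round}, $R_{j+1}\leq C2^jq^{L_j}$. Every $x_n$ of round $j+1$ satisfies $\norm{x_n-z}\leq CR_{j+1}$ and $n\leq2^{j^2+Cj}$. Since $L_j=2^{j^2-3j}$, the rate follows.
\end{proof}

Lastly, the assumption that the coefficients are prescribed cannot be removed. Adaptive anchoring parameters for Halpern's iteration are studied in \cite{HXDM,TAT}, and it is observed in \cite{HXDM} that they need not have a divergent sum. We use an elementary rule for \eqref{TKM} itself. Put $n_0:=0$. For $j\geq1$ let $n_j$ be the least $n>n_{j-1}$, if there is one, such that
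\begin{equation}\tag{$\mathsf{A}$}\label{rule}
\norm{x_n-x_{n-1}}>\frac j{(n-n_{j-1})^2}.
\end{equation}
Set $\beta_{n_j}:=1-\frac1{j+1}$ for $j\geq1$, and $\beta_n:=1$ at all other times.

\begin{theorem}\label{t:adaptive}
Let $T$ be nonexpansive, $p\in\Fix T$, $\lambda\in(0,1)$ and $x_0\in H$. Let $(x_n)$ be generated by \eqref{TKM} with the rule \eqref{rule}.
\begin{enumerate}[$(i)$]
\item The sequence converges strongly to some $x_\infty\in\Fix T$, also under summable errors.
\item Let $N\geq\max\{\norm{x_0-p},\norm p\}$ and $\kappa\geq1$. Suppose that $\dist(x,\Fix T)\leq\kappa\norm{T(x)-x}$ whenever $\norm{x-p}\leq N$. Then the exact iteration satisfies, for all $n$,
\[
\norm{x_n-x_\infty}\leq2Ne^{-(n-D^2)/c},\qquad\text{where }c:=\frac{2\kappa^2}{\lambda(1-\lambda)}\text{ and }D:=4Nc^3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If all the $n_j$ exist, Lemma~\ref{l:suzuki} applies. Otherwise $\beta_n=1$ eventually and $\sum\norm{x_n-x_{n-1}}<\infty$. Then $(x_n)$ converges and $T(x_n)-x_n\to0$. This shows Part $(i)$.

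For Part $(ii)$, all the $x_n$ and $\beta_nx_n$ lie within distance $N$ of $p$. On that ball \eqref{e:av} gives
\[
\dist(S(x),\Fix T)\leq e^{-1/c}\,\dist(x,\Fix T),\qquad\norm{S(x)-x}\leq2\,\dist(x,\Fix T).
\]
If $n_j$ exists and $t:=n_j-n_{j-1}$, it follows that $j/t^2<\norm{x_{n_j}-x_{n_j-1}}\leq2Ne^{-(t-1)/c}$. Since $c\geq8$, we get
\[
jt<2Ne^{1/8}t^3e^{-t/c}\leq2Ne^{1/8}(3c/e)^3\leq D .
\]
So there is a last $n_j$, and it is at most $D^2$. For $n>n_j$ the iteration is \eqref{KM}, and \eqref{e:av} yields $\norm{x_n-x_\infty}\leq2\,\dist(x_n,\Fix T)\leq2Ne^{-(n-n_j)/c}$. For $n\leq n_j$ the bound $2N$ suffices.
\end{proof}

\begin{corollary}
Let $\mathsf A,\mathsf B$ be maximal monotone operators such that $\mathsf A+\mathsf B$ has a zero. Write $J_{\gamma\mathsf A}:=(\Id+\gamma\mathsf A)^{-1}$, and choose $(\beta_n)$ by \eqref{rule}.
\begin{enumerate}[$(i)$]
\item If $\mathsf B:H\to H$ is $\delta$-cocoercive, $\gamma\in(0,2\delta]$ and $\lambda\in(0,1)$, then the forward-backward sequence
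\[
x_{n+1}=(1-\lambda)\beta_nx_n+\lambda J_{\gamma\mathsf A}(\beta_nx_n-\gamma\mathsf B(\beta_nx_n))
\]
converges strongly to a zero of $\mathsf A+\mathsf B$.
\item If $\gamma>0$ and $\lambda\in(0,1)$, the same holds for $(y_n)$ and $(z_n)$ in the Douglas-Rachford scheme
\[
y_n=J_{\gamma\mathsf B}(\beta_nx_n),\qquad z_n=J_{\gamma\mathsf A}(2y_n-\beta_nx_n),\qquad x_{n+1}=\beta_nx_n+2\lambda(z_n-y_n).
\]
\end{enumerate}
In both cases the convergence is linear if the underlying fixed point map satisfies an error bound on bounded sets.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:adaptive} to the nonexpansive maps $J_{\gamma\mathsf A}(\Id-\gamma\mathsf B)$ and $(2J_{\gamma\mathsf A}-\Id)(2J_{\gamma\mathsf B}-\Id)$. The fixed points of the first are the zeros of $\mathsf A+\mathsf B$. In the second case $y_n$ and $z_n$ are nonexpansive functions of $\beta_nx_n$. At a fixed point $x_\infty$ both functions take the value $J_{\gamma\mathsf B}(x_\infty)$, which is a zero of $\mathsf A+\mathsf B$ (see \cite{BC}).
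\end{proof}

\begin{remark}
Two questions remain open. We do not know whether Corollary~\ref{c:linear} extends to degenerate methods which tolerate no subexponential errors. Nor do we know whether the rate in Theorem~\ref{t:contraction} can be made exactly linear.
\end{remark}

\end{document}
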